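# A Tight Worst-Case Tensor-Rank Bound for Stride-One Convolutions Trained by SGD with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the rank bound of Galanti, Siegel, Gupte and Poggio can be improved for convolutional layers. Consider SGD with batch size $B$, learning rate $\mu$ and weight decay $\lambda$, where $\mu\lambda<1/2$ and the norm of the kernel stays steady. Their bound approximates the reshaped kernel, to relative error $\epsilon$, by a matrix of rank about $NBk$, where $N$ is the number of patches and $(1-2\mu\lambda)^k=\epsilon$. We show that the kernel itself is approximated by a tensor of **tensor rank** about $(h+p)(w+p)Bk$, for inputs of size $h\times w$ and padding $p$. This bound does not depend on the kernel size.

For stride one, padding smaller than the kernel and inputs at least as large as the kernel, we prove that the constant $(h+p)(w+p)$ is exactly optimal in the Frobenius norm. It is attained by a wide two-layer ReLU network with a fixed output layer, trained from Gaussian initialization on one-hot images. The same example shows that $N$ is optimal for the reshaped kernel, and that without padding the optimal constant for the convolution operator is $N^2$.

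## 1. Introduction

The kernel of a convolutional layer is a tensor of order four, and trained kernels can often be replaced by tensors of small rank with little loss of accuracy (Denton et al., 2014; Lebedev et al., 2015). A $k_1\times k_2$ kernel of tensor rank $R$ splits into four cheap layers: a $1\times1$ convolution with $R$ output channels, two one-dimensional depthwise convolutions, and another $1\times1$ convolution.

Theories of low-rank bias have mostly concerned matrices. Galanti et al. (2022) reshape the kernel into a matrix $W$ whose rows are the filters. They observe that each sample contributes a gradient of rank at most $N$, the number of patches, while weight decay erases old gradients exponentially fast. Their theorem covers any data and a broad class of architectures, but it comes without a lower bound. Converting it into a bound on tensor rank costs a factor of $k_1k_2$.

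Later results give stronger conclusions under additional assumptions. They treat linear networks (Wang & Jacot, 2023), two-layer networks whose batch gradients are all small (Chen et al., 2024), stationary points of homogeneous networks (Kuzborskij & Abbasi Yadkori, 2025), and gradients on spiked data (Sonthalia et al., 2025). Baker et al. (2024) bound gradient ranks in convolutional layers with linear activations. All of these concern matrix ranks. Razin et al. (2022) study a tensor rank, but of the function represented by a factorized model. To our knowledge, it was not known whether the factor $N$ is necessary, or whether training constrains the tensor rank of a kernel more than the matrix bound implies.

**Contributions.** We answer both questions by finding the optimal coefficient of $Bk$ in the bound, which we call the *rank per sample*.

| Object | From Galanti et al. | Optimal rank per sample | Conditions for optimality |
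|---|---|---|---|
| Kernel tensor $Z$ | $k_1k_2N$ | $(h+p)(w+p)$ | stride 1, $p<\min(k_1,k_2)$, $h\ge k_1-1$, $w\ge k_2-1$ |
| Filter matrix $W$ | $N$ | $N$ | $p<\min(k_1,k_2)$ |
| Linear operator $V$ | $N^2$ | $N^2$ | $p=0$ |

The upper bounds hold for every network in their class and every dataset. The lower bounds are worst-case statements in the Frobenius norm, and hold for every $B$ and all $\mu,\lambda>0$ with $\mu\lambda<1/2$. For a $3\times3$ layer with padding 1 on $32\times32$ inputs, the first row replaces $9216$ by $1089$, and $1088$ is impossible.

Our proofs build on several known ideas.

- The unrolling of SGD is due to Galanti et al.
- The upper bound uses Kronecker substitution and the interpolation behind fast convolution (Winograd, 1980; Ju & Solomonik, 2020). The count $h+p$ for a single one-dimensional sample with size-preserving padding goes back to Bini & Capovani (1987).
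- The lower bound uses Koszul flattenings (Strassen, 1983; Landsberg & Ottaviani, 2015) and products of flattenings (Christandl et al., 2018). The Koszul flattening of the space of all square Toeplitz matrices was computed by Landsberg (2015); see Derksen & Makam (2018, Prop. 4.6). We compute it for rectangular banded matrices, with a singular value bound that is uniform in the image size.
- The example network has the form used by Kou et al. (2023). As in Boursier et al. (2022), orthogonal inputs make its activation patterns tractable.

## 2. Problem Setup

We train a network $f$ with parameters $\Theta$ on samples $(x_\nu,y_\nu)_{\nu=1}^m$, using a differentiable loss $\ell$ and the penalty $\lambda\|\Theta\|_F^2$.

**Optimization.** At step $t$, SGD takes a batch $S_t\subset[m]$ of size $B$ and updates

$$\Theta_{t+1}=\rho\,\Theta_t-\frac{\mu}{B}\sum_{\nu\in S_t}\nabla_\Theta\,\ell(f_{\Theta_t}(x_\nu),y_\nu),\qquad \rho:=1-2\mu\lambda\in(0,1).$$

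Gradients are computed by backpropagation, with $\sigma'(0)=0$ for the ReLU $\sigma$.

**Notation.** We write $\otimes$ for the Kronecker product. The Frobenius norm of a family of matrices is the Euclidean norm of all its entries. Pixel coordinates and kernel offsets start at 0.

### 2.1. Architectures

**Network architecture.** As in Galanti et al., a network is a directed acyclic graph of ReLU layers, joined by trainable connections, pooling layers and constant affine maps. We study one convolutional connection, whose kernel is not used elsewhere in the graph.

**Convolutional layers.** The layer has kernel $Z\in\mathbb R^{c_{\rm out}\times c_{\rm in}\times k_1\times k_2}$, stride $s$ and zero padding $p$. It maps $h\times w$ images to $h'\times w'$ images, where $h'=\lfloor (h+2p-k_1)/s\rfloor+1\ge1$, and similarly for $w'$. We set

$$N:=h'w',\qquad K:=k_1k_2,\qquad M:=(h+p)(w+p).$$

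For an offset $(a,b)$, let $Z_{ab}\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$ be the corresponding slice of $Z$. Define $T_{ab}\in\{0,1\}^{N\times hw}$ as follows. Row $(i,j)$ has a single one, in column $(si+a-p,\,sj+b-p)$, if that pixel exists. Otherwise the row is zero.

Store the input as $U\in\mathbb R^{c_{\rm in}\times hw}$, with one column per pixel. The output is then $\sum_{a,b}Z_{ab}UT_{ab}^\top$. If $\Delta\in\mathbb R^{c_{\rm out}\times N}$ is the signal backpropagated to this output, the gradient with respect to $Z$ is the tensor

$$\mathcal G(\Delta,U)_{ab}=\Delta\,T_{ab}\,U^\top. \tag{1}$$

We call the layer *regular* if $s=1$, $p<\min(k_1,k_2)$, $h\ge k_1-1$ and $w\ge k_2-1$.

**Tensor rank.** The tensor (CP) rank $\operatorname{trank}(Z)$ is the least $R$ for which

$$Z_{ab}=\sum_{r=1}^R g_r(a)\,g'_r(b)\,u_rv_r^\top\qquad\text{for all }a,b,$$

with real vectors $g_r,g'_r,u_r,v_r$. We write $\operatorname{trank}_\epsilon(Z)$ for the least tensor rank of a kernel $\bar Z$ with $\|Z-\bar Z\|_F\le\epsilon\|Z\|_F$.

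**Flattenings.** A family $L=(L_{ab})$ of matrices of a common size defines the *flattening*

$$\Phi_L(Z):=\sum_{a,b}Z_{ab}\otimes L_{ab}.$$

By Cauchy–Schwarz, $\|\Phi_L(Z)\|_F\le\|L\|_F\|Z\|_F$. If the $L_{ab}$ are the standard basis row vectors of $\mathbb R^K$, then $\Phi_L(Z)$ is the filter matrix $W$. If $L=T$, it is the matrix $V$ of the layer as a linear operator.

We denote by $r_L$ the rank of $\Phi_L(T)$. When $r_L\ge1$, we denote its smallest nonzero singular value by $\gamma_L$.

## 3. Theoretical Results

We first show that a sum of gradients is the gradient of one long one-dimensional convolution, which bounds its tensor rank. We then give a flattening that certifies this bound. Finally, we construct a training run in which every recent sample leaves a full copy of $T$ in the kernel.

### 3.1. The upper bound

**Lemma 3.1.** *Let $G=\sum_{\nu=1}^n\mathcal G(\Delta_\nu,U_\nu)$ for arbitrary matrices $\Delta_\nu,U_\nu$. Then*

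$$\operatorname{trank}(G)\le Mn+p(w+p+1),$$

*and $\operatorname{rank}\Phi_L(G)\le r_Ln$ for every flattening.*

*Proof.* Put $\Delta=[\Delta_1\cdots\Delta_n]$ and $U=[U_1\cdots U_n]$. By (1),

$$\Phi_L(G)=(\Delta\otimes I)\,\big(I_n\otimes\Phi_L(T)\big)\,(U^\top\otimes I), \tag{2}$$

which gives the second claim.

For the first claim, we lay the padded images along a line so that neighboring rows and images share their padding. Let $q=w+p$. For $0\le i<h+2p$ and $0\le j<w+2p$, give cell $(i,j)$ of padded image $\nu$ the address

$$\operatorname{ad}(\nu,i,j)=(\nu-1)M+iq+j.$$

All addresses lie in $\{0,\dots,R-1\}$, where $R=Mn+p(q+1)$.

A cell outside the padding shares its address with no other cell. Indeed, suppose that $\operatorname{ad}(\nu,i,j)=\operatorname{ad}(\nu',i',j')$ with $p\le i<h+p$ and $p\le j<w+p$. Then $j\equiv j'\pmod q$ and $|j-j'|<q$, so $j=j'$. Dividing by $q$ gives $i\equiv i'\pmod{h+p}$. Since $|i-i'|<h+p$, we get $i=i'$ and $\nu=\nu'$.

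Hence there are vectors $u(0),\dots,u(R-1)\in\mathbb R^{c_{\rm in}}$ such that every cell with address $z$, padding included, contains $u(z)$. Fix distinct nonzero reals $\theta_1,\dots,\theta_R$. The Vandermonde matrix is invertible, so $u(z)=\sum_r\theta_r^zv_r$ for some vectors $v_r$. Let $\delta_{\nu ij}$ be column $(i,j)$ of $\Delta_\nu$. Then

$$
\begin{aligned}
G_{ab}&=\sum_{\nu,i,j}\delta_{\nu ij}\;u\big(\operatorname{ad}(\nu,si,sj)+aq+b\big)^\top\\
&=\sum_{r=1}^R\theta_r^{aq}\,\theta_r^{b}\Big(\sum_{\nu,i,j}\theta_r^{\operatorname{ad}(\nu,si,sj)}\delta_{\nu ij}\Big)v_r^\top .
\end{aligned}
$$

This is a decomposition with $R$ terms. ∎

**Theorem 3.2.** *Consider any network, differentiable loss, dataset and sequence of batches. For all $0\le k\le t$, there is a kernel $\bar Z$ such that, in every norm,*

$$\|Z_t-\bar Z\|=\rho^k\|Z_{t-k}\|,\qquad \operatorname{trank}(\bar Z)\le MBk+p(w+p+1),$$

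*and $\operatorname{rank}\Phi_L(\bar Z)\le r_LBk$ for every flattening.*

*Proof.* Unrolling $k$ steps shows that $\bar Z:=Z_t-\rho^kZ_{t-k}$ is a linear combination of $Bk$ gradients of the form (1). Absorb the coefficients into the matrices $\Delta$ and apply Lem. 3.1. ∎

The spatial filters $(\theta_r^{aq})_a$ and $(\theta_r^b)_b$ can be chosen before training. Only the two $1\times1$ convolutions depend on the data.

The theorem does not follow from the matrix bound. Suppose that $c_{\rm in}=c_{\rm out}=c=NBk$, so that every kernel satisfies $\operatorname{rank}W\le NBk$. By counting parameters, almost every such kernel has a neighborhood in which the tensor rank is at least $Kc^2/(2c+k_1+k_2)$, or about $KNBk/2$. For stride one and large images, Thm. 3.2 uses only about $NBk$ terms.

### 3.2. The lower bound

The constant $M$ can exceed both the number of patches and the number of pixels, so the two channel unfoldings of $Z$ cannot certify it. The following lemma, proved in Appendix A, gives a flattening that does.

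**Lemma 3.3.** *For every regular layer there are a flattening $L$ and an integer $d\ge1$ such that*

1. *$\operatorname{rank}\Phi_L(Z)\le d\cdot\operatorname{trank}(Z)$ for every kernel $Z$;*
2. *$r_L=dM$;*
3. *$\gamma_L/\|L\|_F\ge\kappa_0$, where $\kappa_0>0$ depends only on $k_1$ and $k_2$.*

Together with (2), this already shows that Lem. 3.1 is typically sharp in wide regular layers. Whenever $\Delta$ and $U$ have linearly independent columns, $G$ and all tensors near it have tensor rank at least $Mn$.

A lower bound for training requires more. The independence must persist quantitatively, and the norm of the kernel must stay steady. Without the last requirement, an untrained kernel $Z_t=\rho^tZ_0$ would be a trivial example of high rank.

**The construction.** Fix a layer with $p<\min(k_1,k_2)$, the hyperparameters $B,\mu,\lambda$, an integer $k_{\max}\ge0$, and $\delta\in(0,1)$. Put

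$$\tau=\Big\lceil\frac{\log(1/(\mu\lambda))}{2\mu\lambda}\Big\rceil,\qquad k_0=k_{\max}+\tau,$$

and choose integers

$$m\ge\frac{2B^2k_0^2}{\delta},\qquad c\ge\max\Big\{\frac K\lambda,\;32\,mN\log\frac{4mN}{\delta}\Big\}.$$

The data consist of $m$ images with $c_{\rm in}=mhw$ channels and arbitrary labels $y_\nu\in\{\pm1\}$. Every pixel is a different standard basis vector, so that $[U_1\cdots U_m]=I$.

The network has $2c$ filters $W_r$, followed by a ReLU, average pooling and a fixed output layer:

$$f_Z(x)=\frac1{cN}\sum_{r=1}^{2c}o_r\sum_{\pi=1}^N\sigma(\langle W_r,x_\pi\rangle).$$

Here $x_\pi$ is patch $\pi$ of $x$, and $o_r=1$ for $r\le c$ while $o_r=-1$ for $r>c$. We use the logistic loss $\log(1+e^{-yf})$. The entries of $Z_0$ are i.i.d. centered Gaussians of any positive variance. The batches are independent uniform $B$-subsets of $[m]$.

**Theorem 3.4.** *In this construction, fix a flattening $L$ with $r_L\ge1$. For every sufficiently large $t$, with probability at least $1-\delta$, the following hold for all $0\le k\le k_{\max}$.*

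*(a) The training error at step $t$ is zero, and $0<\|Z_{t-k}\|_F\le30\|Z_t\|_F$.*

*(b) Every matrix $X$ of rank at most $r_LBk$ satisfies*

$$\|\Phi_L(Z_t)-X\|_F\;\ge\;\frac{\gamma_L\sqrt{r_L}}{30\sqrt{NK}}\;\rho^k\,\|Z_t\|_F .$$

*(c) If the layer is regular, every kernel $\bar Z$ with $\operatorname{trank}(\bar Z)\le MBk$ satisfies*

$$\|Z_t-\bar Z\|_F\;\ge\;\kappa\,\rho^k\,\|Z_t\|_F,$$

*where $\kappa\in(0,1]$ depends only on $k_1$ and $k_2$.*

*Proof.* **Step 1: the dynamics.** Let $x_{\nu\pi}$ be patch $\pi$ of image $\nu$. Two different patches never hold the same pixel at the same offset, so all $mN$ patches are orthogonal. Since $p<\min(k_1,k_2)$, each patch contains a pixel, and hence $1\le\|x_{\nu\pi}\|^2\le K$. Also, $\sum_\pi\|x_{\nu\pi}\|^2=\|T\|_F^2\le NK$.

Put

$$\eta=\frac{\mu}{BcN},\qquad g_\nu(t)=\frac1{1+\exp(y_\nu f_{Z_t}(x_\nu))}\in(0,1).$$

The component of $W_r$ orthogonal to all patches is multiplied by $\rho$ at each step. By orthogonality, the preactivation $z(t)=\langle W_r(t),x_{\nu\pi}\rangle$ obeys

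$$z(t+1)=\rho z(t)+\eta\,o_ry_\nu\,g_\nu(t)\,\|x_{\nu\pi}\|^2\,\mathbf 1[\nu\in S_t]\,\mathbf 1[z(t)>0]. \tag{3}$$

There are two cases.

- If $o_r=y_\nu$, the indicator $\mathbf 1[z(t)>0]$ never changes.
- If $o_r\ne y_\nu$, then either $0<z(t)\le\rho^tz(0)$ for all $t$, or $z$ becomes nonpositive and is afterwards only multiplied by $\rho$. Either way, $z(t)\to0$.

Define $\Delta\in\{0,1\}^{2c\times mN}$ and $\alpha(t)\in\mathbb R^m$ by

$$\Delta_{r,(\nu,\pi)}=\mathbf 1\big[o_r=y_\nu,\ \langle W_r(0),x_{\nu\pi}\rangle>0\big],$$

$$\alpha_\nu(t)=\sum_{l=0}^{t-1}\rho^l\,g_\nu(t-1-l)\,\mathbf 1[\nu\in S_{t-1-l}].$$

Let $Z_t^\star$ be the kernel whose filter $r$ is $\eta\sum_{\nu,\pi}\alpha_\nu(t)\Delta_{r,(\nu,\pi)}x_{\nu\pi}$. The two cases show that, along every run,

$$Z_t-Z_t^\star\to0,\qquad\text{where}\quad (Z_t^\star)_{ab}=\eta\,\Delta\,\big(\operatorname{diag}\alpha(t)\otimes T_{ab}\big). \tag{4}$$

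Since $c\ge K/\lambda$, we have $\eta K\le\mu\lambda=(1-\rho)/2$. Each column of $\Delta$ has at most $c$ ones, and $\alpha_\nu\le1/(1-\rho)$. Therefore

$$y_\nu f_{Z_t^\star}(x_\nu)\le\eta K\alpha_\nu(t)\le\tfrac12.$$

The network is Lipschitz in $Z$, so eventually $y_\nu f_{Z_t}(x_\nu)\le1$, and hence $g_\nu(t)\ge1/4$, for every $\nu$.

Almost surely, every sample is visited infinitely often. If a preactivation with $o_r\ne y_\nu$ stayed positive, it would tend to zero while each late visit subtracted at least $\eta/4$ from it. This is impossible, so all such preactivations are eventually nonpositive.

**Step 2: three events.** After sorting its columns by label, $\Delta$ has two diagonal blocks with $c$ rows each. Their entries are independent fair bits, because the patches are orthogonal and the initialization is Gaussian. A row $v$ of a block satisfies

$$\mathbb E\,vv^\top=\tfrac14(I+\mathbf 1\mathbf 1^\top)\succeq\tfrac14I,\qquad\|v\|^2\le mN.$$

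We use the matrix Chernoff bound (Tropp, 2012). If $Y$ is a sum of independent positive semidefinite $n\times n$ matrices of operator norm at most $H$, and $\mathbb EY\succeq uI$, then $\Pr[\lambda_{\min}(Y)\le u/2]\le ne^{-u/(8H)}$. Applied to both blocks, it shows that

$$\Delta^\top\Delta\succeq\tfrac c8I \tag{5}$$

fails with probability at most $mNe^{-c/(32mN)}\le\delta/4$.

The second event is that $S_{t-k_0},\dots,S_{t-1}$ are pairwise disjoint. Two batches meet with probability at most $B^2/m$, so this fails with probability at most $k_0^2B^2/(2m)\le\delta/4$.

For the third event, fix $\xi>0$, to be chosen below independently of $t$. We require that at every time $t'\ge t-k_0$:

- $\|Z_{t'}-Z^\star_{t'}\|_F\le\xi$;
- $g_\nu(t')\ge1/4$ for all $\nu$;
- all preactivations with $o_r\neq y_\nu$ are nonpositive.

By Step 1, the probability of this event tends to one. Thus for large $t$ the three events hold together with probability at least $1-\delta$, and we assume them from now on.

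**Step 3: proof of (a).** By (5), no column of $\Delta$ vanishes. So each image activates a filter of the correct sign and none of the wrong sign, and it is classified correctly.

Put $A=\sqrt{B/(1-\rho^2)}$, and note that $\rho^\tau\le\mu\lambda=(1-\rho)/2$. Let $t-k_{\max}\le t'\le t$. In the sum defining $\alpha(t')$, the first $\tau$ vectors have disjoint supports. The norm of their sum therefore lies between $\frac14A\sqrt{1-\rho^{2\tau}}\ge A/5$ and $A$. The remaining vectors are nonnegative, and their sum has norm at most $\sqrt B\rho^\tau/(1-\rho)\le A/2$. Hence

$$A/5\le\|\alpha(t')\|\le3A/2.$$

Each column of $\Delta$ has between $c/8$ and $c$ ones. With $D=\eta\sqrt c\,A\|T\|_F$, orthogonality of the patches gives

$$\frac D{5\sqrt8}\le\|Z^\star_{t'}\|_F\le\frac{3D}2.$$

Since $5\sqrt8<15$, a small enough $\xi$ ensures that

$$D/15\le\|Z_{t'}\|_F\le2D. \tag{6}$$

This proves (a).

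**Step 4: proof of (b).** By (4),

$$\Phi_L(Z_t^\star)=\eta\,(\Delta\otimes I)\,\big(\operatorname{diag}\alpha(t)\otimes\Phi_L(T)\big).$$

For each $0\le l<k_0$, at least $B(l+1)$ coordinates of $\alpha(t)$ are at least $\rho^l/4$. So the last factor has at least $r_LB(l+1)$ singular values that are at least $\gamma_L\rho^l/4$. By (5), multiplication by $\Delta\otimes I$ scales each ordered singular value by at least $\sqrt{c/8}$.

Apply the Eckart–Young theorem, keeping only the terms $l=k,\dots,k+\tau-1$. For $\operatorname{rank}X\le r_LBk$, we obtain

$$\|\Phi_L(Z_t^\star)-X\|_F\ge\eta\sqrt{\frac c8}\,\frac{\gamma_L}{4}\Big(r_LB\sum_{l=k}^{k+\tau-1}\rho^{2l}\Big)^{1/2}\ge\frac{D}{5\sqrt8}\cdot\frac{\gamma_L\sqrt{r_L}}{\|T\|_F}\,\rho^k .$$

Replacing $Z_t^\star$ by $Z_t$ changes the left side by at most $\xi\|L\|_F$. Since $k\le k_{\max}$, a small enough $\xi$ preserves the inequality with $15$ in place of $5\sqrt8$. Now (b) follows from (6) and $\|T\|_F\le\sqrt{NK}$.

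**Step 5: proof of (c).** Decrease $\xi$ so that (b) also holds for the flattening of Lem. 3.3, and let $L$ now denote that flattening. If $\operatorname{trank}(\bar Z)\le MBk$, then $\operatorname{rank}\Phi_L(\bar Z)\le dMBk=r_LBk$. In a regular layer, $h'\le h+p$ and $w'\le w+p$, so $r_L\ge M\ge N$. Therefore

$$\|Z_t-\bar Z\|_F\ge\frac{\|\Phi_L(Z_t)-\Phi_L(\bar Z)\|_F}{\|L\|_F}\ge\frac{\kappa_0}{30\sqrt K}\,\rho^k\|Z_t\|_F .$$

Take $\kappa=\min\{1,\kappa_0/(30\sqrt K)\}$. ∎

Combining the two theorems determines the approximate tensor rank, including its leading constant.

**Corollary 3.5.** *Consider a regular layer, let $\epsilon\in(0,1)$, and take $k_{\max}=\lceil\log(30/\epsilon)/\log(1/\rho)\rceil$. On the event of Thm. 3.4,*

$$\frac{\log(\kappa/\epsilon)}{\log(1/\rho)}-1\;\le\;\frac{\operatorname{trank}_\epsilon(Z_t)}{(h+p)(w+p)\,B}\;\le\;\frac{\log(30/\epsilon)}{\log(1/\rho)}+2 .$$

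*The upper bound holds for every network and every run with $\|Z_{t-k_{\max}}\|_F\le30\|Z_t\|_F$.*

*Proof.* For the upper bound, apply Thm. 3.2 with $k=k_{\max}$ and use $p(w+p+1)\le M$. The lower bound is trivial if $\epsilon\ge\kappa$. Otherwise, apply Thm. 3.4(c) with $k=\lceil\log(\kappa/\epsilon)/\log(1/\rho)\rceil-1$, for which $\kappa\rho^k>\epsilon$. ∎

The ratio of the two bounds tends to one as $\epsilon\to0$, uniformly in $B$, in the image size, and in $\mu\lambda\le1/4$. For small $\mu\lambda$, both have the leading behavior

$$\operatorname{trank}_\epsilon(Z_t)\approx\frac{(h+p)(w+p)\,B\log(1/\epsilon)}{2\mu\lambda}.$$

Galanti et al. assume that the norm of the weights converges. Appendix B shows that this stronger assumption does not allow a better bound.

## 4. Examples

We report no experiments. Instead, we evaluate the bounds for specific notions of rank and for common layers.

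### 4.1. Other notions of rank

Assume that $p<\min(k_1,k_2)$, and measure errors relative to $\|Z_t\|_F$. By Thms. 3.2 and 3.4(b), the optimal rank per sample of any flattening is exactly $r_L$. Moreover, if $\operatorname{rank}\Phi_L$ is at most $d$ times some other notion of rank, the argument of Step 5 shows that this notion needs at least $r_L/d$ per sample.

**The filter matrix.** For $W$, the matrix $\Phi_L(T)$ has $N$ nonzero $0/1$ rows with disjoint supports. Thus $r_L=N$ and $\gamma_L\ge1$. In our example, the relative distance from $W_t$ to the matrices of rank at most $NBk$ lies between $\rho^k/(30\sqrt K)$ and $30\rho^k$. So Thm. 3.3 of Galanti et al. is tight in $N$, $B$, $\mu\lambda$ and $k$ simultaneously.

**The operator.** Let $p=0$ and $L=T$. The matrix $\Phi_L(T)$ has $N^2$ rows, indexed by pairs $(\pi,\pi')$ of output positions. In lexicographic order, the first nonzero entry of row $(\pi,\pi')$ lies in column $(s\pi,s\pi')$. These columns are distinct, so $r_L=N^2$.

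**Strided layers.** Let the $L_{ab}$ be the standard basis column vectors, so that $\operatorname{rank}\Phi_L(Z)\le\operatorname{trank}(Z)$. The columns of $\Phi_L(T)$ have disjoint supports. If every pixel belongs to some patch, they are all nonzero and $r_L=hw$. The optimal tensor rank per sample then lies in $[hw,M]$ for every stride, and it equals $hw$ when $p=0$.

**Arbitrary depthwise filters.** One may allow general filters $g_r(a,b)$ in place of $g_r(a)g'_r(b)$. In a regular layer with $k_1=k_2=2p+1$, this saves at most $3p^2$ per sample. To see this, use Strassen's flattening

$$Z\mapsto\begin{pmatrix}0&Z_{pp}&P\\-Z_{pp}&0&Q\\-P&-Q&0\end{pmatrix},\qquad P=Z_{2p,p}+Z_{p,2p},\quad Q=Z_{0,p}+2Z_{p,0}.$$

A single term $g(a,b)uv^\top$ maps to a matrix of rank at most 2, because $3\times3$ skew-symmetric matrices are singular.

For $Z=T$ we have $T_{pp}=I$, and taking a Schur complement gives rank $2hw+\operatorname{rank}(PQ-QP)$. Here

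$$PQ-QP=J_h\otimes I+2I\otimes J_w,$$

where $J_h$ is diagonal, with $1$ in its first $p$ entries, $-1$ in its last $p$ entries, and $0$ elsewhere. The commutator thus has rank $hw-(h-2p)(w-2p)$, and $r_L/2=M-3p^2$.

### 4.2. Common layers

All layers below have stride one. The last two columns give tensor rank per sample.

| Input | Kernel | $p$ | $N$ | From the matrix bound | Optimal |
|---|---|---|---|---|---|
| $32\times32$ | $3\times3$ | 1 | 1024 | 9216 | 1089 |
| $4\times4$ | $3\times3$ | 1 | 16 | 144 | 25 |
| $14\times14$ | $5\times5$ | 0 | 100 | 2500 | 196 |
| $56\times56$ | $7\times7$ | 3 | 3136 | 153664 | 3481 |

## 5. Conclusions

In a regular convolutional layer whose norm stays steady, SGD with weight decay controls the tensor rank of the kernel at exactly $(h+p)(w+p)$ per sample in the worst case. For large images, this is nearly the rate previously known for the matrix rank. Any further improvement in the leading term requires additional assumptions on the data or the architecture.

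Like the matrix bound, our upper bound is informative only for wide layers. Our lower bound uses orthogonal pixels and a fixed output layer, and we do not know whether the same constant is attained in the long run when every layer is trained. For padded layers with larger stride, or with arbitrary depthwise filters, we have only the intervals of Sec. 4.1.

## A. Proof of Lemma 3.3

We first treat the vertical direction, where $h'=h+2p-k_1+1$. For $0\le a<k_1$, let $T_a\in\{0,1\}^{h'\times h}$ have a one in position $(i,i')$ exactly when $i'=i+a-p$.

Let $e_0,\dots,e_{k_1-1}$ be the standard basis of $\mathbb R^{k_1}$. Let $\Lambda^j$ be its $j$th exterior power, with orthonormal basis $\{e_I:|I|=j\}$. Define

$$L_a:\Lambda^p\to\Lambda^{p+1},\quad L_a\omega=e_a\wedge\omega,\qquad F=\sum_aT_a\otimes L_a,\qquad d_1=\binom{k_1-1}{p}.$$

For a nonzero vector $g$, the map $\sum_ag(a)L_a$ is the wedge product with $g$. Extending $g$ to a basis shows that this map has rank $d_1$. We will show that

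$$\operatorname{rank}F=d_1(h+p). \tag{7}$$

**Closed forms.** Let $\Lambda^j[z]$ denote the polynomials in $z$ with coefficients in $\Lambda^j$. Let $\iota_a$ be contraction with $e_a$, which is the transpose of the wedge product with $e_a$. Put $\partial=\sum_az^a\iota_a$. This is an $\mathbb R[z]$-linear antiderivation, and $\partial^2=0$. We call $\omega$ *closed* if $\partial\omega=0$.

For $1\le a<k_1$, put $\phi_a=e_a-ze_{a-1}$. The elements $e_0,\phi_1,\dots,\phi_{k_1-1}$ form a basis over $\mathbb R[z]$, with $\partial e_0=1$ and $\partial\phi_a=0$. Every form is uniquely $\omega'+e_0\wedge\omega''$, where $\omega'$ and $\omega''$ involve only the $\phi_a$, and $\partial$ maps it to $\omega''$. So the closed elements of $\Lambda^j[z]$ have the $\mathbb R[z]$-basis

$$\phi_I=\bigwedge_{a\in I}\phi_a,\qquad I\subset\{1,\dots,k_1-1\},\quad|I|=j.$$

Each $\phi_I$ has degree $j$ in $z$, with leading coefficient $\pm e_{\{a-1\,:\,a\in I\}}$. These coefficients are linearly independent. Hence a nonzero combination $\sum_IP_I(z)\phi_I$ has degree $j+\max_I\deg P_I$. It follows that

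$$\dim\{\omega\in\Lambda^j[z]:\ \partial\omega=0,\ \deg\omega<n\}=\binom{k_1-1}{j}\max(n-j,0). \tag{8}$$

**The rank of $F$.** Identify the domain of $F^\top$ with the elements $\omega\in\Lambda^{p+1}[z]$ of degree less than $h'$. Then $\partial\omega$ has degree less than $h+2p$, and $F^\top\omega$ lists its coefficients of $z^p,\dots,z^{h+p-1}$.

Suppose that $F^\top\omega=0$. Then $\partial\omega=\psi_0+z^{h+p}\psi_1$, where $\psi_0,\psi_1\in\Lambda^p[z]$ have degree less than $p$. Applying $\partial$ gives

$$\partial\psi_0=-z^{h+p}\,\partial\psi_1.$$

The left side has degree at most $p+k_1-2$, which is less than $h+p$ by regularity. So both sides vanish. By (8) with $j=n=p$, we get $\psi_0=\psi_1=0$. Therefore the null space of $F^\top$ consists exactly of the closed forms of degree less than $h'$.

We have $h'\ge p+1$. This is clear for $p=0$, and for $p\ge1$ it follows from $h'\ge2p$. By (8),

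$$
\begin{aligned}
\operatorname{rank}F&=\binom{k_1}{p+1}h'-\binom{k_1-1}{p+1}(h'-p-1)\\
&=d_1h'+(p+1)\binom{k_1-1}{p+1}\\
&=d_1(h'+k_1-1-p)=d_1(h+p).
\end{aligned}
$$

This proves (7).

**The singular values of $F$.** Index the rows of $F$ by $(i,J)$ with $|J|=p+1$, and its columns by $(i',I)$ with $|I|=p$. Give the row the weight $i+\sum_{a\in J}a$, and the column the weight $i'+p+\sum_{a\in I}a$.

An entry is nonzero only if $J=I\cup\{a\}$ for some $a$. In that case, the condition $i'=i+a-p$ says exactly that the two weights agree. So $F$ is block diagonal with respect to weight. Within a block, $J$ determines $i$ and $I$ determines $i'$, and the block is a submatrix of $\sum_aL_a$.

For fixed $k_1$, there are finitely many such submatrices over all $p<k_1$. Hence the nonzero singular values of $F$ are bounded below by a positive constant that depends only on $k_1$.

**Two dimensions.** Define $T'_b$, $L'_b$, $F'$ and $d_2$ in the same way for the horizontal direction. Put $L_{ab}=L_a\otimes L'_b$ and $d=d_1d_2$. A rank-one kernel $Z_{ab}=g(a)g'(b)uv^\top$ is mapped to

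$$uv^\top\otimes\Big(\sum_ag(a)L_a\Big)\otimes\Big(\sum_bg'(b)L'_b\Big),$$

which has rank at most $d$. Subadditivity of rank gives the first claim.

Since $T_{ab}=T_a\otimes T'_b$, the matrix $\Phi_L(T)$ equals $F\otimes F'$ up to permutations of rows and columns. By (7), its rank is $d(h+p)(w+p)=dM$, which is the second claim.

Its nonzero singular values are products of those of $F$ and $F'$, and $\|L\|_F$ is bounded in terms of $k_1$ and $k_2$. This gives the third claim. ∎

## B. A Run with a Convergent Norm

We make the construction deterministic. Take $m=PB$ with an integer $P\ge k_0$, and cycle through a fixed partition of the data into $P$ batches. Let $c\ge K/\lambda$ be a multiple of $2^{mN}$. Initialize so that, within each group of $c$ filters with the same $o_r$, every sign pattern on the $mN$ orthogonal patches occurs equally often.

Then (5) holds, any $k_0$ consecutive batches are disjoint, and every sample is visited infinitely often. So the conclusions of Thm. 3.4 hold for all large $t$. It remains to show that $\|Z_t\|_F$ has a positive limit.

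Every column of $\Delta$ now has exactly $c/2$ ones. By (4),

$$y_\nu f_{Z_t}(x_\nu)=\Gamma\alpha_\nu(t)+o(1),\qquad\|Z_t\|_F=\eta\sqrt{c/2}\,\|T\|_F\,\|\alpha(t)\|+o(1),$$

where $\Gamma=\eta\|T\|_F^2/(2N)<1$. The values of $\alpha_\nu$ just before consecutive visits to $\nu$ therefore follow the map

$$\alpha\mapsto\rho^P\alpha+\frac{\rho^{P-1}}{1+e^{\Gamma\alpha}},$$

up to errors that tend to zero. The derivative of this map lies in $[-1/4,\rho^P]$, so it is a contraction. These values thus converge to its fixed point $\alpha_*>0$, which is the same for every $\nu$.

At any time, and for each $0\le j<P$, exactly $B$ samples are next visited $j$ steps later. Their coefficients are $\rho^{-j}\alpha_*+o(1)$. Hence $\|\alpha(t)\|$ converges to a positive limit, and so does $\|Z_t\|_F$. ∎
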